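# Sharp integrability conditions for the consistency of neural net estimators in general censoring models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far boundedness of the density can be relaxed in the consistency theorem of Döhler and Rüschendorf for sieved maximum likelihood estimation under censoring by random sets. The sieves are sigmoid nets with $K_n\uparrow\infty$ nodes and weight bound $\beta_n\uparrow\infty$, where $\beta_n^3K_n^4=o(n)$. We consider conditions on the distribution of the values of the density. With a nonatomic covariate, the exact condition is $L\log L$. If it fails then, however slowly the sieve grows, there is a model in which even the estimated survival function is inconsistent, although only an arbitrarily small fraction of the data is censored. Without covariates, and for threshold nets with $\log\beta_n=o(K_n)$, the exact condition is weak $L\log L$. If moreover $\beta_n\le K_n$, there is a density that is estimated consistently under every right, left or interval censoring, but not under general censoring.

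Keywords: censoring model, sieved maximum likelihood estimator, neural net, inconsistency, infinite entropy

## 1 Introduction

We work in the censoring model of Döhler and Rüschendorf (2002). A survival time $T\in[0,1]$ has conditional density $f_0(t,x)$ with respect to Lebesgue measure $\lambda$, given a covariate $X\in\mathcal X=[0,1]^k$. The case $k=0$ means that there is no covariate. A jointly measurable random set $Z\subset[0,1]$, conditionally independent of $T$ given $X$, hides $T$ whenever it contains it. One observes iid copies of $O=(\Delta,Y,X)$, where $(\Delta,Y)=(1,T)$ if $T\notin Z$ and $(\Delta,Y)=(0,Z)$ otherwise. We speak of *interval censoring* if $Z$ is a.s. an interval, possibly empty. This includes right censoring, left censoring and complete data.

For $f\ge0$ put
$$\bar f(O)=\begin{cases}f(T,X)&\text{if }\Delta=1,\\ \lambda(Z)^{-1}\int_Zf(t,X)\,dt&\text{if }\Delta=0.\end{cases}\tag{1.1}$$
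Let $P_f$ be the law of $O$ when $f_0$ is replaced by a conditional density $f$ and the law of $(Z,X)$ is kept. Under the uniform density $1$, the variable $\bar f$ is the conditional expectation of $f(T,X)$ given $O$. Hence $\bar f=dP_f/dP_1$. The log-likelihood and its mean are
$$L_n(f)=\sum_{i=1}^n\log\bar f(O_i),\qquad\Lambda(f)=\mathbb E\log\bar f.$$

Let $\mathcal F_0$ be a VC-class of $[0,1]$-valued functions on $[0,1]\times\mathcal X$ whose linear span approximates every continuous function uniformly. For $1\le\beta_n\uparrow\infty$ and $K_n\uparrow\infty$ define
$$\mathcal F_n=\Big\{\sum_{i=1}^{K_n}c_i\varphi_i:\ \varphi_i\in\mathcal F_0,\ |c_i|\le\beta_n\Big\},\qquad
\mathcal D_n=\Big\{\frac{e^{\alpha(t,x)}}{\int_0^1e^{\alpha(s,x)}ds}:\ \alpha\in\mathcal F_n\Big\}.\tag{1.2}$$
With $M_n=\beta_nK_n$, every $f\in\mathcal D_n$ satisfies $|\log f|\le M_n$. We assume throughout that
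$$\beta_n^3K_n^4=o(n).\tag{1.3}$$

A *neural net* has $\mathcal F_0=\{\sigma\circ\ell:\ell\text{ affine}\}$, where $\sigma$ is nondecreasing with limits $0$ at $-\infty$ and $1$ at $+\infty$. This class has the required properties, by van der Vaart and Wellner (1996, Lemmas 2.6.15 and 2.6.18) and Hornik, Stinchcombe, and White (1989). The *threshold net* is the case $\sigma=1_{[0,\infty)}$.

An *ML-estimator* is a sequence $\widehat f_n\in\mathcal D_n$ with $L_n(\widehat f_n)\ge\sup_{\mathcal D_n}L_n-o(n)$ a.s. Our positive and negative results hold for every such sequence. It is *consistent* if $\|P_{\widehat f_n}-P_{f_0}\|_1\to0$ a.s. It is *$\Lambda$-consistent* if the Kullback-Leibler distance $\Lambda(f_0)-\Lambda(\widehat f_n)$ tends to $0$ a.s., which is stronger by Pinsker's inequality.

Döhler and Rüschendorf prove $\Lambda$-consistency under every censoring mechanism when $f_0$ is continuous and bounded away from $0$ and $\infty$. They assume $\beta_nK_n^2e^{2M_n}=O(n^{1/4})$, which implies (1.3). We ask how large the density may be in such a theorem.

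Call the law $\mu$ of $f_0$ under $\lambda\otimes P^X$ the *profile* of $f_0$. It is a distribution on $[0,\infty)$ with mean $1$, and it determines
$$\tau(s)=P\big(\log f_0(T,X)>s\big)=\int_{(e^s,\infty)}y\,d\mu(y),\qquad s>0.$$
The condition $\int_0^\infty\tau<\infty$ says that $f_0\in L\log L$, that is, $f_0$ has finite entropy. We call $\sup_ss\tau(s)<\infty$ the *weak $L\log L$* condition. For consistency at all densities with profile $\mu$ we obtain the following criteria.

| Covariate | Net | Censoring | Condition | Status |
|---|---|---|---|---|
| nonatomic | any neural net | general | $\int_0^\infty\tau<\infty$ | necessary and sufficient |
| none | threshold, $\log\beta_n=o(K_n)$ | general | $\sup_ss\tau(s)<\infty$ | necessary and sufficient |
| none | threshold | interval | $\int_0^{M_n}\tau=o(K_n)$ | sufficient; necessary for the family (2.3) |

Finite entropy is a classical hypothesis for sieve estimators (Geman and Hwang (1982)). The general theorems of Wong and Shen (1995) and Kaji (2026) need sieve elements that are close to the truth in a Kullback-Leibler type distance. For sieves of bounded densities they therefore do not apply when the observed law has infinite entropy. Recent rate results for sieve estimators with incomplete data are due to Wu and Zhou (2026) and Zou, Hu, Kremling, and Näf (2026). We know of no earlier necessary and sufficient integrability condition for net sieves.

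Inconsistency of unrestricted ML-estimators is well known, both for complete data (Bahadur (1958)) and for censored data (van der Laan (1996), Maathuis and Wellner (2008)). Closer to our examples is the instability of maximum likelihood under small misspecification, see Birgé (2006) and Baraud, Birgé, and Sart (2017). Here this instability persists along a dense sieve on which the likelihood converges uniformly, and it can be caused by the censoring alone. For the positive results we borrow the comparison with a mixture that is used in convex models (Pfanzagl (1988), van de Geer (1993)). Nets are not convex, so we need a pruning lemma to make room for the mixture.

Section 2 contains the main results, Theorems 2.3–2.5. The counterexamples are constructed in section 3, and section 4 treats consistency at infinite entropy. The appendix supplies the uniform law of large numbers.

## 2 Conditions for consistency of the sieved ML-estimator

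By Proposition 5.3, in every model
$$\Lambda(\widehat f_n)\ge\sup_{\mathcal D_n}\Lambda-o(1)\quad\text{a.s.}\tag{2.1}$$
This is the only property of the estimator that we use. We begin with an approximation lemma.

**Lemma 2.1** *Let $D$ be an event with $\mathbb E[\log^+\bar f_0;D]<\infty$, and let $\eta>0$. Then some $g\in\bigcup_n\mathcal D_n$ satisfies $\mathbb E[\log^+(\bar f_0/\bar g);D]\le\eta$.*

**Proof:** Approximate $f_0$ in $L^1(\lambda\otimes P^X)$ by positive continuous functions and normalize them. This gives continuous conditional densities $h_j\to f_0$ in $L^1$. Then $\bar h_j\to\bar f_0$ in $L^1(P_1)$, hence in $P_{f_0}$-probability.

Put $g_j=\delta+(1-\delta)h_j$ with $0<\delta<1$. Since $\log^+(\bar f_0/\bar g_j)\le\log^+\bar f_0+\log(1/\delta)$, dominated convergence gives
$$\limsup_j\mathbb E[\log^+(\bar f_0/\bar g_j);D]\le-\log(1-\delta).$$
Take $\delta$ small and $j$ large, and approximate $\log g_j$ uniformly by some $\alpha\in\bigcup_n\mathcal F_n$. The density $g$ belonging to $\alpha$ satisfies $|\log\bar g-\log\bar g_j|\le2\|\alpha-\log g_j\|_\infty$. □

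The extension of the theorem of Döhler and Rüschendorf to finite entropy is now routine.

**Proposition 2.2** *If $\int_0^\infty\tau<\infty$, the ML-estimator is $\Lambda$-consistent for every class $\mathcal F_0$ as above and every law of $(Z,X)$.*

**Proof:** The conditional Jensen inequality for $y\log^+y$, applied under the uniform density, gives $\mathbb E\log^+\bar f_0\le\int_0^\infty\tau$. Apply Lemma 2.1 with the sure event. By (2.1),
$$0\le\Lambda(f_0)-\Lambda(\widehat f_n)\le\Lambda(f_0)-\Lambda(g)+o(1)\le\eta+o(1).\qquad\square$$

To state the converse, call a conditional density *decreasing* if it is nonincreasing in $t$ for every $x$. For $0<\varepsilon<1$, call a model an *$\varepsilon$-trap* if it has the following three properties.

1. $P(Z\ne\emptyset\mid X)\le\varepsilon$.
2. $\int_0^{1/2}f_0(t,X)\,dt<1/2$ with positive probability.
3. There is a deterministic sequence $n_j\uparrow\infty$ such that, for every ML-estimator, a.s. $\widehat f_{n_j}$ is decreasing for all large $j$.

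The first property gives $\|P_f-P_{f_0}\|_1\ge(1-\varepsilon)\|f-f_0\|_{L^1(\lambda\otimes P^X)}$, so the density is identifiable. A decreasing density puts mass at least $1/2$ on $[0,1/2]$. In a trap the estimator is therefore inconsistent. Even its conditional survival probability at time $1/2$ fails to converge in probability to the true one.

**Theorem 2.3 (Models with covariates.)** *Fix a neural net, sequences $\beta_n,K_n$ with (1.3), a nonatomic law $P^X$, and a distribution $\mu$ on $[0,\infty)$ with mean $1$. The following are equivalent.*

(i) *$\int_0^\infty\tau<\infty$.*

(ii) *The ML-estimator is $\Lambda$-consistent for every $f_0$ with profile $\mu$ and every censoring mechanism.*

(iii) *The ML-estimator is consistent for every $f_0$ with profile $\mu$ and every censoring mechanism.*

*If (i) fails, then for every $\varepsilon$ there is an $\varepsilon$-trap with profile $\mu$ in which $Z$ consists of at most two intervals.*

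**Proof:** By Proposition 2.2 only the last assertion needs proof. We split $\mu$ into two-point laws with mean $1$, as in the Skorokhod embedding. Let $c=\int(1-y)^+d\mu=\int(y-1)^+d\mu$. Let the pair $(u,v)$ equal $(1,1)$ with probability $\mu\{1\}$, and let it have law $c^{-1}(v-u)\,d\mu(u)\,d\mu(v)$ on $\{u<1<v\}$. Put $a=1$ in the first case and $a=(1-u)/(v-u)$ in the second. Then
$$(1-a)u+av=1,\qquad\mu=\mathbb E[(1-a)\delta_u+a\delta_v].$$
Since $P^X$ is nonatomic, $(u,v)$ can be realized as a measurable function of $X$.

Let $h(\cdot,x)$ equal $u(x)$ on $[0,1-a(x))$ and $v(x)$ on $[1-a(x),1]$. This conditional density has profile $\mu$, and $h\le v\le1/a$. Hence
$$\mathbb E[av\log(1/a)]\ge\mathbb E[av\log v]=\int y\log^+y\,d\mu=\infty.$$
Apply Proposition 3.1 with $b=1/a$ and with $b_0$ so large that $P(1<b(X)\le b_0)>0$. The resulting $f_0$ has profile $\mu$, and properties 1 and 3 hold. If $1<b(x)\le b_0$, then $f_0(\cdot,x)=h(\cdot,x)$ is nondecreasing and not constant. This gives property 2. □

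Without covariates the boundary moves beyond finite entropy.

**Theorem 2.4 (Models without covariates.)** *Let $k=0$, assume (1.3), and let $\mu$ be a distribution on $[0,\infty)$ with mean $1$.*

a) *If $\sup_ss\tau(s)=\infty$, then for every neural net and every $\varepsilon$ there is an $\varepsilon$-trap with profile $\mu$ in which $Z$ is a finite union of intervals.*

b) *If $\sup_ss\tau(s)<\infty$ and $\log\beta_n=o(K_n)$, then the threshold net ML-estimator is consistent for every $f_0$ with profile $\mu$ and every censoring mechanism.*

**Proof:** Part a) is Proposition 3.2. For b) let $\tau(s)\le C/s$. Then $\int_0^{M_n}\tau\le1+C\log M_n=o(K_n)$. For a Borel set $z$ with $\lambda(z)=e^{-s}$, split according to whether $f_0\le e^{s/2}$ to get
$$s\,P(T\in z)\le se^{-s/2}+s\tau(s/2)\le1+2C.\tag{2.2}$$
By independence, $\mathbb E[\log(1/\lambda(Z));T\in Z]\le1+2C$. So Proposition 4.1(ii) applies. □

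Under interval censoring, heavier singularities can be handled by taking many nodes relative to the weight bound. Consider the family
$$f_0(t)=\frac{p}{t\,(\log(e/t))^{1+p}},\qquad0<p<1,\tag{2.3}$$
for which $P(T\le e^{-s})=(1+s)^{-p}$.

**Theorem 2.5 (Interval censoring.)** *Let $k=0$, assume (1.3), and use the threshold net.*

a) *If $\int_0^{M_n}\tau=o(K_n)$, the ML-estimator is consistent under every interval censoring.*

b) *For uncensored data from (2.3), the condition in a) is also necessary, and it is equivalent to $\beta_n^{1-p}=o(K_n^p)$.*

**Proof:** Part a) is Proposition 4.1(i). For (2.3) we have $f_0(t)\le1/t$, so $\tau(s)\le s^{-p}$ and $\int_0^M\tau\le M^{1-p}/(1-p)$. Thus $\beta_n^{1-p}=o(K_n^p)$ implies the condition in a), which implies consistency. Proposition 4.3 gives the remaining implication. □

**Corollary 2.6** *Let $k=0$ and use the threshold net with (1.3) and $\beta_n\le K_n$. For every $\varepsilon\in(0,1)$ there is a density for which the ML-estimator is consistent under every interval censoring, including complete data, but inconsistent under some censoring with $P(Z\ne\emptyset)\le\varepsilon$.*

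**Proof:** Take the profile of (2.3) with $p=2/3$. Then $\int_0^{M_n}\tau\le3K_n^{2/3}$. Also $s\tau(s)$ is unbounded, since (2.2) fails for $z=[0,e^{-s}]$ and large $s$. Apply Theorems 2.4 a) and 2.5 a). □

## 3 Construction of the counterexamples

The idea is to cut the density into layers and to scatter the peaks of each layer so finely that a given sieve cannot locate them. The censoring sets cover these peaks together with a common short interval $[0,w]$, which serves as a decoy. A density with a spike on the decoy explains all these censored observations at once. We choose $w$ so that such a spike needs every node of the net.

In the next proposition, functions of $t$ are extended from $[0,1)$ with period $1$.

**Proposition 3.1** *Fix a neural net, a nonatomic $P^X$ and $\varepsilon\in(0,1)$. Let $h$ be a conditional density. Let $a:\mathcal X\to(0,1]$ and $b:\mathcal X\to[1,\infty)$ be measurable with $h(t,x)\le b(x)$ and $1/a(x)\le b(x)$. Suppose that $\mathbb E\gamma(X)=\infty$, where*
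$$\gamma(x)=\log\frac1{a(x)}\int_{1-a(x)}^1h(t,x)\,dt.$$
*Then for every $b_0\ge1$ there are a measurable function $\theta$ vanishing on $\{b\le b_0\}$, and a censoring by at most two intervals, such that the model with $f_0(t,x)=h(t-\theta(x),x)$ has properties 1 and 3 of an $\varepsilon$-trap.*

**Proposition 3.2** *Let $k=0$, fix a neural net and $\varepsilon\in(0,1)$, and let $\mu$ satisfy $\sup_ss\tau(s)=\infty$. Then there is an $\varepsilon$-trap with profile $\mu$ in which $Z$ is a finite union of intervals.*

Both proofs use the following lemma. Put $w_n=e^{-M_n}<1/2$.

**Lemma 3.3** *For every neural net the following hold.*

a) *If $f\in\mathcal D_n$ is not decreasing, then $\int_0^{w_{n'}}f(t,x)\,dt\le2e^{-\beta_{n'}}$ for all $n'\ge n$ and all $x$.*

b) *$\sup_{\mathcal D_n}\Lambda\ge\mathbb E[\log(1/\lambda(Z));\,T\in Z,\ [0,w_n]\subset Z]-\log2$.*

c) *For $f\in\mathcal D_n$,*
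$$e^{\Lambda(f)}\le\mathbb E\int_0^1f_0(t,X)f(t,X)\,dt+\mathbb E\Big[\frac1{\lambda(Z)}\int_Zf(t,X)\,dt;\ \lambda(Z)>0\Big].$$

**Proof:** a) Let $f$ belong to $\alpha=\sum c_i\varphi_i$. Each term is monotone in $t$, in a direction that does not depend on $x$. Since $f$ is not decreasing, at least one term is nondecreasing. For $t\le1/2\le s$ this gives
$$\alpha(t,x)-\alpha(s,x)\le(K_n-1)\beta_n\le M_{n'}-\beta_{n'}.$$
So $f(t,x)\le e^{M_{n'}-\beta_{n'}}f(s,x)$. Averaging over $s\in[1/2,1]$ yields $f(t,x)\le2e^{M_{n'}-\beta_{n'}}$.

b) The functions $M_n\sigma(r(w_n-t))$ lie in $\mathcal F_n$. As $r\to\infty$ they converge boundedly to $M_n1_{[0,w_n)}(t)$ for $t\ne w_n$. The limiting density $f^*$ has normalizing constant $2-w_n$. Hence $f^*\ge1/2$ and $\int_0^{w_n}f^*\ge1/2$. So $\bar f^*\ge1/2$ always, and $\bar f^*\ge1/(2\lambda(Z))$ on the event in the statement. Dominated convergence completes the argument.

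c) Use $e^{\Lambda(f)}\le\mathbb E\bar f$ and drop the indicators of the two cases in (1.1). □

**Proof of Proposition 3.1:** Put $S_0=\{b\le b_0\}$ and
$$W(t,x)=h(t,x)+a(x)^{-1}1_{[1-a(x),1)}(t).$$
Then $W\le2b$ and $\int_0^1W(t,x)\,dt=2$. For $j=1,2,\dots$ we choose a layer, a sample size and a shift, in this order.

Since $\gamma\le\log b$ and $\mathbb E\gamma(X)=\infty$, there is $b_j\ge b_{j-1}+1$ such that $S_j=\{b_{j-1}<b\le b_j\}$ satisfies
$$\varepsilon\,\mathbb E[\gamma(X);X\in S_j]\ge\log(8b_{j-1}+16)+j.\tag{3.1}$$
Next choose $n_j>n_{j-1}$ with $\exp\beta_{n_j}\ge2b_j$.

Let $\xi_j:S_j\to[0,1]$ be uniformly distributed under $P^X(\cdot\mid S_j)$, and put $W_N(t,x)=1_{S_j}(x)W(t-N\xi_j(x),x)$ for $N\in\mathbb N$. These uniformly bounded functions converge weakly in $L^2(\lambda\otimes P^X)$ to $2\cdot1_{S_j}$. To see this, integrate against $e^{2\pi imt}\psi(x)$ with $m\in\mathbb Z$ and $\psi\in L^2(P^X)$. The result is
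$$\mathbb E\big[c_m(X)\psi(X)e^{2\pi imN\xi_j(X)};X\in S_j\big],\qquad c_m(x)=\int_0^1W(t,x)e^{2\pi imt}dt.$$
Here $c_0=2$, and for $m\ne0$ the expression tends to $0$ by Bessel's inequality.

Weak convergence of a bounded sequence is uniform over totally bounded sets, and $\mathcal D_{n_j}$ is totally bounded by Lemma 5.1. So we can fix $N_j$ with
$$\mathbb E\int_0^1W_{N_j}(t,X)f(t,X)\,dt\le3P^X(S_j)\quad\text{for all }f\in\mathcal D_{n_j}.\tag{3.2}$$

Put $\theta=0$ on $S_0$ and $\theta=N_j\xi_j$ on $S_j$. Let $A_x=\theta(x)+[1-a(x),1)$ modulo $1$. Given $X=x\in S_j$ with $j\ge1$, let
$$Z=A_x\cup[0,w_{n_j}]\quad\text{with probability }\varepsilon.$$
In all other cases let $Z=\emptyset$. If $A_x$ wraps around, one of its pieces merges with $[0,w_{n_j}]$. So $Z$ consists of at most two intervals.

On $S_j$ we have $w_{n_j}\le1/b_j\le a$, hence $\lambda(Z)\le2a$. Lemma 3.3 b) and (3.1) give
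$$\sup_{\mathcal D_{n_j}}\Lambda\ge\varepsilon\,\mathbb E[\gamma(X);X\in S_j]-\log4\ge\log(2b_{j-1}+4)+j.\tag{3.3}$$

Now let $f\in\mathcal D_{n_j}$ not be decreasing, and consider the bound in Lemma 3.3 c). The covariates in $S_0\cup\dots\cup S_{j-1}$ contribute at most $2b_{j-1}$. For $i\ge j$ the layer $S_i$ contributes at most
$$\mathbb E\int_0^1W_{N_i}f\,dt+b_i\,\mathbb E\Big[\int_0^{w_{n_i}}f\,dt;X\in S_i\Big]\le4P^X(S_i).$$
Here we used (3.2), the inclusion $\mathcal D_{n_j}\subset\mathcal D_{n_i}$, and Lemma 3.3 a). Therefore $\Lambda(f)\le\log(2b_{j-1}+4)$.

By (3.3), every density in $\mathcal D_{n_j}$ that is not decreasing misses the supremum of $\Lambda$ by at least $j$. Property 3 follows from (2.1). □

**Proof of Proposition 3.2:** Let $h$ be the nonincreasing density on $(0,1]$ with profile $\mu$. Then $h(t)\le1/t$, so $\tau(s)\le\int_0^{e^{-s}}h$. It follows that
$$\limsup_{q\downarrow0}\ \log(1/q)\int_0^qh=\infty.\tag{3.4}$$
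Since $h$ is not constant, $\int_0^{1/2}h>1/2$. Fix $r_0\in(0,1/4]$ with $\int_{r_0}^{r_0+1/2}h>1/2$.

We construct $r_j\downarrow0$ and disjoint finite unions of intervals $E_j\subset[0,1/2)$ with $\lambda(E_j)=r_{j-1}-r_j$. Write $b_j=1/r_j$. By (3.4) choose $q_j\le r_{j-1}$, and then $0<r_j\le q_j/2$, such that
$$\varepsilon2^{-j}\log(1/q_j)\int_{r_j}^{q_j}h\ge\log(4b_{j-1}+22)+j.\tag{3.5}$$
Choose $n_j>n_{j-1}$ with $\exp\beta_{n_j}\ge2b_j$.

The set $G_j=[0,1/2)\setminus(E_1\cup\dots\cup E_{j-1})$ has measure at least $1/4$. Partition it into finitely many intervals $I$. At the left end of each $I$, place a copy of the graph of $h$ over $[r_j,r_{j-1})$, compressed horizontally by the factor $\lambda(I)/\lambda(G_j)$. The copy fits because $r_{j-1}\le1/4$. These copies define $f_0$ on a set $E_j$. Let $A_j\subset E_j$ be the part that comes from $[r_j,q_j)$, so that $\lambda(A_j)=q_j-r_j\ge r_j$.

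The functions $f_01_{E_j}/\int_{E_j}f_0$ and $1_{A_j}/\lambda(A_j)$ are bounded independently of the partition. Both have integral $\lambda(I)/\lambda(G_j)$ over each $I$. As the mesh tends to $0$, they therefore converge weakly in $L^2$ to $1_{G_j}/\lambda(G_j)\le4$. By total boundedness we can fix a partition such that
$$\int_{E_j}f_0f\le5\int_{E_j}f_0,\qquad\int_{A_j}f\le5\lambda(A_j)\quad\text{for all }f\in\mathcal D_{n_j}.\tag{3.6}$$

On $G=[0,1]\setminus\bigcup_jE_j$ put $f_0(t)=h(r_0+\lambda(G\cap[t,1]))$. Then $f_0$ has profile $\mu$. Since $[1/2,1]\subset G$, the choice of $r_0$ gives property 2. Let $Z=A_j\cup[0,w_{n_j}]$ with probability $\varepsilon2^{-j}$ for $j\ge1$, and $Z=\emptyset$ otherwise.

The $j$th censoring set has measure at most $q_j$, because $w_{n_j}\le r_j$. By Lemma 3.3 b) and (3.5),
$$\sup_{\mathcal D_{n_j}}\Lambda\ge\log(2b_{j-1}+11)+j.$$

Let $f\in\mathcal D_{n_j}$ not be decreasing. Outside $\bigcup_{i\ge j}E_i$ we have $f_0\le b_{j-1}$, so (3.6) gives $\int f_0f\le b_{j-1}+5$. The average of $f$ over the $i$th censoring set is at most $b_{j-1}$ if $i<j$. If $i\ge j$ it is at most $5+1$, by (3.6) and Lemma 3.3 a). Lemma 3.3 c) now yields $\Lambda(f)\le\log(2b_{j-1}+11)$, and (2.1) gives property 3. □

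**Remark 3.4** Continuity and a positive lower bound do not prevent the failure. Let $X$ be uniform on $(0,1]$. Put $a(x)=e^{-1/x}$, $b=2/a$, $\kappa(s)=6s(1-s)1_{[0,1]}(s)$ and
$$h(t,x)=\frac12+\frac1{2a(x)}\kappa\Big(\frac{1-t}{a(x)}\Big).$$
Then $\gamma(x)\ge1/(2x)$, so Proposition 3.1 applies, say with $b_0=6$. The layers $S_j$ are intervals. If each $\xi_j$ is taken affine, $\theta$ is continuous modulo $1$. We obtain an $\varepsilon$-trap whose density is continuous on $[0,1]\times(0,1]$ and satisfies $1/2\le f_0(t,x)\le2e^{1/x}$. The assumptions of Döhler and Rüschendorf on the density then hold on $\{x\ge\delta\}$ for every $\delta>0$.

## 4 Consistency of threshold nets at infinite entropy

In this section $k=0$ and the net is the threshold net. Let $\mathcal S(\beta,K)$ be the class of functions on $[0,1)$ of the form
$$u=e^{a_i}\ \text{on }I_i=[t_i,t_{i+1}),\qquad0=t_0\le\dots\le t_{K+1}=1,\qquad|a_i-a_{i-1}|\le\beta.$$
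Cells may be empty, so several steps may sit at the same point. Up to values at finitely many points, $\mathcal D_n$ is the set of probability densities in $\mathcal S(\beta_n,K_n)$. The class is closed under multiplication by positive constants, and
$$\mathcal S(\beta,K)+\mathcal S(\beta,m)\subset\mathcal S(\beta,K+m).\tag{4.1}$$
Indeed, when one positive summand changes by a factor in $[e^{-\beta},e^\beta]$, so does the sum.

**Proposition 4.1** *Suppose $\int_0^{M_n}\tau=o(K_n)$. The ML-estimator is consistent if either*

(i) *$Z$ is a.s. an interval, or*

(ii) *$\mathbb E[\log(1/\lambda(Z));T\in Z]<\infty$.*

The proof rests on a lemma that frees a prescribed number of nodes at little cost. A *test set* is a point or an interval of positive length. We write $\bar u(I)$ for the value or the average of $u$ on the test set $I$.

**Lemma 4.2 (Pruning.)** *Let $m\ge1$, $r=m+3$ and $K\ge2r$. Let $Q$ be a finite measure on test sets, and let $u\in\mathcal S(\beta,K)$ with $u\ge1$. Then there is $u'\in\mathcal S(\beta,K-m)$ with $\int u'\le6\int u$ and*
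$$\int\log^+(\bar u/\bar u')\,dQ\le\frac{48mr}K\int\log\bar u\,dQ.\tag{4.2}$$

**Proof:** Call the left side of (4.2) the *loss*, and put $\Gamma=\int\log\bar u\,dQ$. We show that whenever $K\ge r$, one of the following can be achieved with loss at most $24r\Gamma/K$:

- (A) $u'\in\mathcal S(\beta,K-1)$ and $1\le u'\le u$;
- (B) $u'\in\mathcal S(\beta,K-m)$ and $\int u'\le6\int u$.

The lemma follows by repeating this until (B) has occurred once or (A) has occurred $m$ times. Losses are subadditive, (A) does not increase $\Gamma$, and each operation starts with at least half the original number of steps.

Replacing $a_i$ by $a_i^+$ on empty cells, we may assume that all $a_i\ge0$. If two consecutive values agree, (A) holds with $u'=u$. So assume that consecutive values differ.

An index is a *peak* if its neighbours have lower values, and a *valley* if they have higher values. The end indices $0$ and $K$ have one neighbour each. Call $i$ *removable* if it has a lower neighbour and either is an end index or satisfies $|a_{i+1}-a_{i-1}|\le\beta$. Let $R$ be the set of removable indices. It contains all peaks.

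*Case 1: $|R|\ge K/(24r)$.* For $i\in R$, merge $I_i$ into a lower neighbour. This gives $u_i\in\mathcal S(\beta,K-1)$ with $1\le u_i\le u$. The differences $u-u_i$ have disjoint supports, so their sum is at most $u-1$. On every test set,
$$\prod_{i\in R}\frac{\bar u_i}{\bar u}\ge1-\sum_{i\in R}\frac{\bar u-\bar u_i}{\bar u}\ge\frac1{\bar u}.$$
Thus the losses of the $u_i$ sum to at most $\Gamma$, and one of them gives (A).

*Case 2: $|R|<K/(24r)$.* We first show that tall peaks have large total height. There are at most $|R|+1$ valleys. Hence at least $K-2|R|$ interior indices satisfy $|a_{i+1}-a_{i-1}|>\beta$, and
$$V:=\sum_{i=1}^K|a_i-a_{i-1}|\ge\beta(K-2|R|)/2.$$

For $y\ge0$, split $\{i:a_i>y\}$ into maximal blocks of consecutive indices. Say that a block is *led* by its leftmost index of maximal value. This index is a peak. The levels $y\ge0$ at which a peak $p$ leads its block form an interval with upper end $a_p$. Let $\pi_p\le a_p$ be its length, the prominence of $p$. Each block accounts for at most two crossings of its level. Integrating over $y$ gives $V\le2\sum_p\pi_p$.

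Call $p$ *tall* if $\pi_p\ge2r\beta$. Then
$$\sum_{p\text{ tall}}a_p\ge\frac V2-2r\beta|R|\ge\beta\Big(\frac K4-3r|R|\Big)\ge\frac{\beta K}8.\tag{4.3}$$
For tall $p$ put $y_p=a_p-r\beta\ge a_p/2$, and let $E_p$ be the block led by $p$ at level $y_p$.

These blocks are disjoint. Indeed, any two blocks are nested or disjoint. If $E_q\subset E_p$, then $a_q\le a_p$, so $y_q\le y_p$ and therefore $E_p\subset E_q$. The blocks then coincide, and so do their leaders.

Each $E_p$ has at least $r$ indices. Either it contains all indices, or it contains a descent from $a_p$ towards a value at most $y_p$, and such a descent takes at least $r$ steps.

We now flatten and widen a tall peak. Let $J_p=\bigcup_{i\in E_p}I_i$. Let $v_p$ equal $e^{y_p}$ on $J_p$ and $u$ elsewhere. The steps bordering $E_p$ only shrink, so
$$v_p\in\mathcal S(\beta,K-r+1),\qquad e^{-r\beta}u\le v_p\le u.$$
Extend $J_p$ on each side by $d_p=e^{-y_p}\int_{J_p}u$, and let $J_p'$ be the part of the result in $[0,1)$. Put
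$$u_p=\max\big(v_p,\ e^{y_p}1_{J_p'}\big).$$
If $J_p$ is empty, this is just $v_p$.

The widening costs at most one additional step on each side. To see this, go from an end of $J_p'$ towards $J_p$. If $\log v_p$ starts below $y_p$, move to that end all steps that occur before it first reaches level $y_p$. Split the step that reaches this level into a lower part, which is also moved, and an upper part, which stays. All other steps inside $J_p'$ can only shrink when the maximum is taken. Hence $2u_p\in\mathcal S(\beta,K-r+3)=\mathcal S(\beta,K-m)$. Also $\int2u_p\le6\int u$.

It remains to choose $p$. Suppose that $\bar u(I)>2\bar u_p(I)$ for a test set $I$. Since $u_p\ge u$ outside $J_p$, more than half of $\bar u(I)$ comes from $J_p$. For a given $I$ this can happen for at most one $p$.

Moreover $I\subset J_p'$. Otherwise $I$ would be an interval that meets $J_p$ and contains one of the added pieces in its full length $d_p$. This would give $\int_Iu_p\ge\int_{J_p}u>\frac12\int_Iu$, a contradiction. Consequently $\log\bar u(I)\ge y_p\ge a_p/2$.

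Since also $\bar u\le e^{r\beta}\bar u_p$, we have on every test set
$$\sum_{p\text{ tall}}a_p\log^+\frac{\bar u}{2\bar u_p}\le2r\beta\log\bar u.$$
Integrate with respect to $Q$ and use (4.3). For some tall $p$, the function $2u_p$ has loss at most $16r\Gamma/K$. This is (B). □

**Proof of Proposition 4.1:** Fix a sample path on which (2.1) holds, and write $f_n$ for the resulting sequence of densities. Expectations refer to an independent observation. Put
$$d_n^2=\int\Big(\sqrt{\bar f_n}-\sqrt{\bar f_0}\Big)^2dP_1=2-2\,\mathbb E\sqrt{\bar f_n/\bar f_0}.$$
It suffices to show that $d_n\to0$.

Let $L>1$ and $0<\eta<1$. Put $B=\{\bar f_0>L\}$ in case (i), and $B=\{\bar f_0>L,\ \Delta=1\}$ in case (ii). On $B$ the observation $Y$ is a.s. a test set. Also $\mathbb E[\log^+\bar f_0;B^c]<\infty$. In case (ii) this follows from $\bar f_0\le1/\lambda(Z)$ on $\{\Delta=0\}$.

Choose $g$ by Lemma 2.1 with $D=B^c$. There is a fixed $m$ such that $g\in\mathcal S(\beta_n,m)$ for all large $n$.

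The function $u_n=1+f_n$ lies in $\mathcal S(\beta_n,K_n)$ and has integral $2$. Since $\bar f_n\le e^{M_n}$,
$$\log\bar u_n\le\log2+\min\big(M_n,\log^+f_0(T)\big)+\bar f_n/f_0(T).$$
The last term has expectation at most $\int\bar f_n\,dP_1=1$. Therefore
$$\mathbb E\log\bar u_n\le2+\int_0^{M_n}\tau=o(K_n).$$
Apply Lemma 4.2 with $Q=P(Y\in\cdot\,,B)$. It gives $u_n'\in\mathcal S(\beta_n,K_n-m)$ with $\int u_n'\le12$ and $\mathbb E[\log^+(\bar u_n/\bar u_n');B]\to0$. By (4.1),
$$g_n=(1-\eta)g+\eta\,u_n'\Big/\!\int u_n'\ \in\ \mathcal D_n.$$

On $B$, keep only the second summand of $g_n$. This gives
$$\mathbb E[\log(\bar g_n/\bar f_n);B]\ge-P(B)\log(12/\eta)-o(1).$$
On $B^c$, keep only the first summand and use $\log y\ge2-2y^{-1/2}$. This gives
$$\begin{aligned}\mathbb E[\log(\bar g_n/\bar f_n);B^c]&\ge\log(1-\eta)-\eta+\mathbb E[\log(\bar f_0/\bar f_n);B^c]\\&\ge\log(1-\eta)-\eta+d_n^2-2P(B).\end{aligned}$$
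The two left sides add up to $\Lambda(g_n)-\Lambda(f_n)$, which is at most $o(1)$ by (2.1). Hence
$$\limsup_nd_n^2\le\eta-\log(1-\eta)+P(B)\big(2+\log(12/\eta)\big).$$
Let $L\to\infty$ and then $\eta\to0$. □

The next result shows that the requirement on the number of nodes is real.

**Proposition 4.3** *If the ML-estimator is consistent for uncensored data from (2.3), then $\beta_n^{1-p}=o(K_n^p)$.*

**Proof:** Fix a sample path on which (2.1) holds and the estimates $f_n$ converge to $f_0$ in $L^1$. Suppose that $\beta_n^{1-p}K_n^{-p}=\beta_nM_n^{-p}\ge c>0$ along a subsequence. Passing to a further subsequence, we may assume that $f_n\to f_0$ a.e.

For $0<\delta<1/2$, choose points of convergence $s<s'<s''$ in $[1/2,1/2+\delta]$ at which $f_0$ takes three different values. Eventually $f_n$ has at least two steps in $(s,s'']$. Replace $f_n$ on $[s,s'')$ by the constant $f_n(s)$. This turns those steps into a single step of bounded size, and so frees a node. Use that node to multiply by $e^{\beta_n}$ on $[0,e^{-3M_n})$.

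The resulting function $v_n$ lies in $\mathcal S(\beta_n,K_n)$, and $\int v_n\le1+\delta f_n(s)+e^{-M_n}$. Therefore
$$\Lambda\Big(v_n\Big/\!\int v_n\Big)-\Lambda(f_n)\ge\frac{\beta_n}{(1+3M_n)^p}-\int_s^{s''}\frac{f_0f_n}{f_n(s)}-\delta f_n(s)-e^{-M_n}.$$
The lower limit of the right side is at least $4^{-p}c-C\delta$, where $C$ depends only on $p$. For small $\delta$ this contradicts (2.1). □

**Remark 4.4** a) Every density satisfies $\int_0^M\tau=o(M)$. So, without covariates and under interval censoring, each given density is estimated consistently by a threshold net whose weight bound grows slowly enough relative to $K_n$. Under general censoring, by Theorem 2.4 a), no choice satisfying (1.3) works for all densities with a given profile outside weak $L\log L$.

b) The traps depend on the net and on $(\beta_n,K_n)$, and the failure occurs along a subsequence. We do not claim that every individual density of infinite entropy leads to failure. Theorem 2.4 b) shows that this would be false.

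c) Lemma 4.2 uses the step structure. For smooth sigmoids without covariates, our results show that $L\log L$ is sufficient and weak $L\log L$ is necessary. We leave the exact boundary in that case open.

## 5 Appendix: A uniform law of large numbers for arbitrary densities

The law of large numbers of Döhler and Rüschendorf (2002) is stated for bounded $f_0$. We adapt their covering argument to arbitrary $f_0$, without trying to optimize (1.3). The usual measurability conditions on $\mathcal F_0$ are assumed. They hold for neural nets. We write $N$ for covering numbers.

**Lemma 5.1** *There is a constant $C$, depending only on $\mathcal F_0$, such that*
$$N(\delta,\mathcal F_n,L^1(\nu))\le(CM_n/\delta)^{CK_n}$$
*for all probability measures $\nu$ and $0<\delta\le1$. Each $\mathcal D_n$ is totally bounded in $L^2(\lambda\otimes P^X)$.*

**Proof:** A VC-class of $[0,1]$-valued functions has $L^1(\nu)$-covering numbers at most $(C'/\delta)^{C'}$, uniformly in $\nu$ (van der Vaart and Wellner (1996, Theorem 2.6.7)). Approximate each node within $\delta/(2M_n)$ and each weight within $\delta/(2K_n)$. This proves the first claim.

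For $\alpha,\alpha'\in\mathcal F_n$ and any probability measure $\nu$, the mean value theorem gives
$$\Big|\log\int e^\alpha d\nu-\log\int e^{\alpha'}d\nu\Big|\le e^{2M_n}\int|\alpha-\alpha'|\,d\nu.\tag{5.1}$$
So the map from $\mathcal F_n$ onto $\mathcal D_n$ is Lipschitz in $L^1(\lambda\otimes P^X)$. Since $\mathcal D_n$ is uniformly bounded, the second claim follows. □

**Lemma 5.2 (Pollard)** *Let $\mathcal G$ be a class of functions with values in a fixed interval of length $b$, and let $\mathbb P_n$ be the empirical measure of an iid sample from $P$. Then*
$$P\Big(\sup_{g\in\mathcal G}|\mathbb P_ng-Pg|>\eta\Big)\le8\,\mathbb EN\big(\eta/8,\mathcal G,L^1(\mathbb P_n)\big)\exp\Big(-\frac{n\eta^2}{128b^2}\Big).$$

See Devroye, Györfi, and Lugosi (1996, Theorem 29.1).

**Proposition 5.3** *Under (1.3), for every $f_0$ and every law of $(Z,X)$,*
$$\sup_{f\in\mathcal D_n}\big|n^{-1}L_n(f)-\Lambda(f)\big|\to0\quad\text{a.s.}$$

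**Proof:** If $f$ belongs to $\alpha$, then
$$\log\bar f(O_i)=\log\int e^\alpha d\nu_i-\log\int e^\alpha d\nu_i'.$$
Here $\nu_i'=\lambda\otimes\delta_{X_i}$. The measure $\nu_i$ is the point mass at $(T_i,X_i)$ if $\Delta_i=1$, and the uniform law on $Z_i\times\{X_i\}$ otherwise.

Let $\nu$ be the average of these $2n$ measures. By (5.1), the map $\alpha\mapsto\log\bar f$ is Lipschitz from $L^1(\nu)$ to $L^1(\mathbb P_n)$ with constant $2e^{2M_n}$. Since $|\log\bar f|\le M_n$, Lemmas 5.1 and 5.2 bound the probability of a deviation larger than $\eta$ by
$$8\exp\Big(C_\eta K_nM_n-\frac{n\eta^2}{512M_n^2}\Big).$$
By (1.3), $K_nM_n=o(n/M_n^2)$, and eventually $n/M_n^2\ge n^{1/3}$. The bound is therefore summable, and the Borel-Cantelli lemma applies. □
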